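# LOCAL IDENTIFIABILITY OF NEGOTIATED LATENT ENTITIES BY A SINGLE COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedLENS learns shared entities from unlabeled client prototypes by alternating semi-unbalanced transport with a barycenter update. Its main recovery theorem says that this update preserves a basin around the true entities and that fixed points in the basin are accurate. We give an elementary, self-contained proof. Comparing the transport objective at the optimum with its value at the true assignment bounds the misassigned mass by $(e/b_{\min})e^{-g/(\varepsilon+\lambda)}$. Here $g$ is the cost gap, $b_{\min}$ bounds the capacities from below, and $\varepsilon,\lambda$ are the two regularization weights. The triangle inequality then gives the theorem with explicit constants. The argument needs no optimality equations, strong convexity, minimizer sensitivity, or client connectivity. We also determine when the theorem's basin margin, previously unspecified, can be positive.

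## 1 INTRODUCTION

Federated clients with private taxonomies cannot match classes by name or index. FedLENS (Anonymous, 2027) matches them geometrically. The server transports pooled prototypes to a bank of unit vectors, then replaces each vector by the normalized mean of what it receives. Theorem 1 of that paper, on conditional local identifiability, says that this procedure recovers the underlying entities. We take it as the main theorem.

The original proof first removes the penalty on column masses and solves the remaining problem row by row. It restores the penalty through a sensitivity estimate for strongly convex minimization, and invokes sensitivity again for numerical and sampling errors. Finally, it propagates the entity matching along a client–entity graph. This raises a question: *must we locate the optimal coupling in order to show that it misassigns little mass?*

It is enough to know that the coupling scores no worse than the true assignment. Both regularizers are values of the same entropy functional, so one inequality controls them together.

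Our contributions are: (1) a proof of local identifiability from this comparison, with fewer hypotheses and explicit constants; (2) a sharper population bound, in which the column penalty only changes $\varepsilon$ to $\varepsilon+\lambda$; and (3) an exact criterion for a positive basin margin. For completeness, Appendix A.5 treats the companion encoder-convergence theorem by a condensed standard argument.

## 2 RELATED WORK

**Entity recovery.** The model, the cost gap, and the plan of bounding leakage before barycenters come from Anonymous (2027), which contains the only earlier proof we know. Luo & Mixon (2025) prove one-step recovery for balanced, unregularized transport clustering, and record the same triangle-inequality gap argument for Lloyd's algorithm. Mena et al. (2020) analyze entropic transport for mixtures with known weights.

**Entropic penalties.** Cominetti & San Martín (1994) show that entropically penalized linear programs converge exponentially fast. The closest precedent for our argument is Weed (2018). He proves an explicit rate by comparing the penalized and unpenalized optima and bounding the entropy of a mixture, and we borrow that idea. His theorem does not include a marginal penalty, and its vertex gap here would shrink with the smallest prototype mass. Splitting the coupling into correct and incorrect mass avoids both obstacles.

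**Relaxed transport.** Chizat et al. (2018) and Fukunaga & Kasai (2022) study scaling algorithms for relaxed marginals. Nenna et al. (2025) obtain small-regularization rates through the dual problem. Our proof uses none of these results.

## 3 PROBLEM FORMULATION

Draw a prototype index $j$ from the source distribution $a$, which may be discrete or continuous, and write $\mathbb E$ for the average over $j$. The index carries a unit vector $p$ and a hidden entity $z\in[K]$. The server holds a bank $C=(c_1,\dots,c_K)$ of unit vectors and a probability vector $b$ of capacities. Its costs are

$$D_k=1-p^\top c_k=\tfrac12\|p-c_k\|^2.$$

A coupling gives each index a probability vector $\pi$ on $[K]$. For a bounded nonnegative vector $x$, random or constant, put

$$H(x)=\mathbb E\sum_k x_k\log(x_k/b_k),\qquad 0\log0=0.$$

With $\varepsilon>0$ and $\lambda=\lambda_{\rm col}\ge0$, the server minimizes

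$$J(\pi)=\mathbb E\langle\pi,D\rangle+\varepsilon H(\pi)+\lambda H(\mathbb E\pi).\tag{1}$$

In matrix notation, $\Gamma_{jk}=a_j\pi_k(j)$, and the two entropies are $\mathrm{KL}(\Gamma\|ab^\top)$ and $\mathrm{KL}(\Gamma^\top\mathbf 1\|b)$. Thus Equation 1 is the FedLENS objective. The solver returns an approximation $\widetilde\pi$ to the minimizer, and the next bank is

$$c_k^+=s_k/\|s_k\|,\qquad s_k=\mathbb E[\widetilde\pi_k\,p].\tag{2}$$

If $s_k=0$, any unit vector may be chosen.

## 4 ORACLE COMPARISON

### 4.1 OVERVIEW: THE TRUE ASSIGNMENT AS A COMPETITOR

The *oracle coupling* $\pi_k^\star=\mathbf 1\{z=k\}$ is feasible, because column masses are unconstrained. Suppose the optimum misassigns mass $\ell$. Relative to the oracle, it pays at least $g\ell$ in transport cost and saves at most $\ell\log\frac{e}{\ell b_{\min}}$ in each entropy. Optimality therefore forces

$$g\ell\le(\varepsilon+\lambda)\,\ell\log\frac{e}{\ell b_{\min}}.$$

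So $\ell$ is exponentially small (Lemma 1). The two couplings are $2\ell$ apart, so the banks they produce are close (Theorem 1). Appendices A.1–A.3 give the complete proof, and Table 1 lists what it replaces.

**Table 1:** Ingredients of the two proofs.

| Step | Original proof | This proof |
|---|---|---|
| Entropy term | Rowwise optimality conditions | Jensen's inequality |
| Column penalty | Strong convexity and minimizer sensitivity | The same inequality |
| Lower bound on the coupling's column masses | Assumed | Not needed |
| Solver and sampling errors | Further sensitivity estimates | Triangle inequality |
| One global permutation | Connected incidence graph | Order the bank once |

### 4.2 SCOPE AND VALIDITY

The original statement leaves its error norms, constants, and basin margin unspecified. Appendix A.1 fixes the norms. Our constants depend only on $K$, $g$, and $b_{\min}$. Appendix A.4 shows that our margin is positive whenever any positive margin is valid for all admissible errors. Like the original, the result is local, assumes pure prototypes and the correct number of entities, and does not assert that the bank converges.

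## 5 CONCLUSION

Local identifiability for FedLENS follows from one comparison of objective values. Treating the two entropies alike removes the perturbation analysis and improves the bound.

**AI Use Statement.** This paper and its proofs were produced by an AI system. They have not been independently refereed or formally verified.

## A DETAILED THEORY AND PROOFS

### A.1 Notation and assumptions

Let $d(C,C')$ be the Frobenius distance minimized over column permutations. The *basin* is $\{C:d(C,C^\star)\le r_0\}$. Under the population distribution, define

$$b_k^\star=\Pr(z=k),\qquad \bar s_k=\mathbb E_{\rm pop}[\pi_k^\star p],\qquad \bar c_k=\bar s_k/\|\bar s_k\|.$$

We call $\bar C$ the *oracle bank* and write $\rho=\|\bar C-C^\star\|_F$.

**A1 (separation).** The unit vectors $c_k^\star$ are pairwise at least $\Delta>4r$ apart. Population prototypes satisfy $\|p-c_z^\star\|\le r$. We take $\Delta\le2$, which is automatic for $K\ge2$.

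**A2 (entity mass).** Every $b_k^\star$ is at least $b_{\min}>0$.

**A3 (basin and errors).** The bank has $K$ columns and starts in the basin, with $r_0<(\Delta-4r)/4$. Capacities satisfy $b_k^t\ge b_{\min}$. The solver and the prototypes used in round $t$ satisfy

$$\mathbb E\|\widetilde\pi-\pi\|_1\le\delta_t,\qquad \|p-c_z^\star\|\le r+\xi_t,\qquad \sum_k\big\|\mathbb E[\pi_k^\star p]-\bar s_k\big\|\le\xi_t.\tag{3}$$

The exact population update has $\delta_t=\xi_t=0$. Sampling $N_t$ prototypes independently gives $\xi_t=O_p(N_t^{-1/2})$. Equation 3 also covers moving each prototype by at most $\xi_t/2$ and changing the masses by at most $\xi_t/2$ in $\ell_1$. Sampling error modeled as an additive coupling error can instead be counted in $\delta_t$.

The cost gap is

$$g=\tfrac12\big[(\Delta-r-r_0)^2-(r+r_0)^2\big]=\tfrac12\Delta(\Delta-2r-2r_0).$$

The assumptions give $r<\frac12$ and $0<g\le\Delta-2r-2r_0\le2$.

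### A.2 Semi-unbalanced transport

**Lemma 1 (Leakage by comparison).** *Suppose that every $b_k\ge b_{\min}$ and that $D_k-D_z\ge\gamma$ whenever $k\ne z$. If $J(\pi)\le J(\pi^\star)$, then the misassigned mass $\ell=\mathbb E(1-\pi_z)$ satisfies*

$$\ell\le\frac{e}{b_{\min}}\,e^{-\gamma/(\varepsilon+\lambda)}.$$

*Proof.* Assume $\ell>0$. Let $u=\pi_z\pi^\star$ be the correctly assigned part, and write $\pi=u+w$ and $\pi^\star=u+v$. Both $v$ and $w$ are nonnegative with expected total mass $\ell$.

Monotonicity of the logarithm, followed by Jensen's inequality for $x\log x$ under the probability measure $a\otimes b$, gives

$$H(u+w)\ge H(u)+H(w)\ge H(u)+\ell\log\ell.$$

The slope of $x\log(x/b_k)$ on $(0,1]$ is at most $\log(e/b_{\min})$, so

$$H(u+v)\le H(u)+\ell\log(e/b_{\min}).$$

Both displays apply equally to the constant vectors $\mathbb Eu,\mathbb Ev,\mathbb Ew$. Hence

$$0\ge J(\pi)-J(\pi^\star)\ge\gamma\ell+(\varepsilon+\lambda)\,\ell\log(\ell b_{\min}/e).$$

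Divide by $\ell$ and rearrange. □

### A.3 Local identifiability

**Theorem 1 (Conditional local identifiability).** *Assume A1–A3, and set*

$$\mathcal E_t=\frac{e^{-g/\varepsilon}}{b_{\min}}+\frac\lambda\varepsilon+\delta_t+\xi_t,\qquad \Lambda=\frac{32}{g\,b_{\min}^2}.$$

*Then $\rho\le\sqrt K\,r$, and the following hold.*

*(i) If $\mathcal E_t$ is at most the basin margin $(r_0-\rho)/\Lambda$, the update maps the basin into itself and preserves the matching of columns to entities.*

*(ii) If $C^\infty$ is a fixed point in the basin, or a limit point of iterates that stay in it, then*

$$d(C^\infty,C^\star)\le\sqrt K\,r+\Lambda\Big(\frac{e^{-g/\varepsilon}}{b_{\min}}+\frac\lambda\varepsilon+\sup_t(\delta_t+\xi_t)\Big).$$

*Proof.* Drop the index $t$. Take $C$ in the basin and order its columns so that $\|C-C^\star\|_F\le r_0$. This is the only permutation used, and it is common to all clients.

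*The oracle bank is accurate.* Averaging $p^\top c_k^\star\ge1-r^2/2$ over entity $k$ gives

$$\bar s_k^\top c_k^\star\ge(1-r^2/2)\,b_k^\star\ge(1-r^2/2)\|\bar s_k\|.$$

Thus $\|\bar s_k\|\ge\frac78b_{\min}$ and $\|\bar c_k-c_k^\star\|\le r$. In particular, $\rho\le\sqrt K\,r$.

*The coupling is close to the oracle coupling.* Suppose $2\xi<g$, so that $R=r+r_0+\xi<\Delta/2$. Each prototype is within $R$ of $c_z$ and at least $\Delta-R$ from every other column. Its cost gap is therefore at least $g-\Delta\xi\ge g-2\xi$.

Apply Lemma 1 with $\gamma=g-2\xi$. Its exponential factor equals $x^{1-\alpha}$, where $x=e^{-g/\varepsilon}$ and $\alpha=\frac{\lambda/\varepsilon+2\xi/g}{1+\lambda/\varepsilon}\in[0,1)$. Weighted AM–GM gives $x^{1-\alpha}\le x+\alpha$, so

$$\ell\le\frac3{b_{\min}}\Big(e^{-g/\varepsilon}+\frac\lambda\varepsilon+\frac{2\xi}g\Big)\le\frac{6\mathcal E}{g\,b_{\min}}.$$

If $2\xi\ge g$, this holds because $\ell\le1$.

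*The new bank is close to the oracle bank.* Since $\mathbb E\|\pi-\pi^\star\|_1=2\ell$ and $\|p\|=1$, Equation 3 yields

$$\sum_k\|s_k-\bar s_k\|\le2\ell+\delta+\xi\le\frac{14\mathcal E}{g\,b_{\min}}.$$

Inserting $s_k=\|s_k\|c_k^+$ gives the familiar normalization bound

$$\|\bar s_k\|\,\|c_k^+-\bar c_k\|\le\big|\|\bar s_k\|-\|s_k\|\big|+\|s_k-\bar s_k\|\le2\|s_k-\bar s_k\|.$$

Dividing by $\|\bar s_k\|$ and summing over $k$, we obtain

$$\|C^+-\bar C\|_F\le\frac{16}{7b_{\min}}(2\ell+\delta+\xi)\le\Lambda\mathcal E.\tag{4}$$

Hence $\|C^+-C^\star\|_F\le\rho+\Lambda\mathcal E$. This proves (i). Taking $C^+=C$, or passing to a limit of iterates, proves (ii). □

For the exact population update, Lemma 1 and Equation 4 give the sharper estimate

$$\|C^+-\bar C\|_F\le13\,b_{\min}^{-2}\,e^{-g/(\varepsilon+\lambda)}.$$

Recovery therefore does not require $\lambda/\varepsilon$ to be small.

### A.4 The basin margin

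This subsection is not needed for Theorem 1. It checks that making the margin explicit has not narrowed the theorem.

**Proposition 1 (Existence of a margin).** *A positive threshold on $\mathcal E_t$ that guarantees basin invariance for all admissible errors exists if and only if $\rho<r_0$.*

*Proof.* Theorem 1 gives sufficiency. For necessity, note that $d(\bar C,C^\star)=\rho$, because $c_k^\star$ is the true direction nearest to $\bar c_k$.

If $\rho>r_0$, Equation 4 places $C^+$ outside the basin whenever $\Lambda\mathcal E_t<\rho-r_0$.

If $\rho=r_0$, rotate one entity's prototypes slightly so that its normalized mean moves away from $c_k^\star$. This requires an arbitrarily small $\xi_t$. Take $\delta_t=0$ and $\lambda=\varepsilon^2\to0$. By Lemma 1, $C^+$ tends to the rotated oracle bank, which is outside the basin. □

The condition does not follow from A1–A3. Take $c_2^\star=-c_1^\star$ and two prototypes $\pm p$ of equal mass, with $\|p-c_1^\star\|=r=0.2$. Then $r_0=0.25$ is admissible, but $\rho=0.2\sqrt2>r_0$.

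### A.5 Encoder convergence and bank tracking

Theorem 2 of Anonymous (2027) concerns the encoder and can be proved without Theorem 1. We use the usual descent-and-drift method (Karimireddy et al., 2020; Pillutla et al., 2022) and claim no new idea here.

All $q$ clients start round $t$ at $\theta^t$ and take $E$ steps

$$\theta_{m,i+1}=\theta_{m,i}-\eta\,[G_m(\theta_{m,i},\phi_{m,i})+n_{m,i}].$$

Here $G_m$ is the client's encoder gradient at bank $C^t$, $\phi_{m,i}$ is its private state, and $n_{m,i}$ is noise. The server forms the convex combination $\theta^{t+1}=\sum_m\omega_m\theta_{m,E}$. Put $\Omega=q\max_m\omega_m$.

Let $F$ be the weighted objective evaluated at stationary private responses $\bar\phi_m$, and let $G_m^t=G_m(\theta^t,\bar\phi_m(\theta^t,C^t))$. We write $\mathbb E_t$ for expectation given the start of the round. An overline on a round-indexed quantity denotes its expected average over $t<T$. The following conditions are assumed along the trajectory.

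**A4 (regularity).** $F\ge F_{\inf}$ is $L$-smooth in $\theta$ and obeys the envelope identity $G^t:=\nabla_\theta F(\theta^t,C^t)=\sum_m\omega_mG_m^t$. Each $G_m$ is $L$-Lipschitz in $\theta$ and $L_\phi$-Lipschitz in $\phi$, and $\sum_m\omega_m\|G_m^t-G^t\|^2\le\zeta^2$. Given earlier steps, the noises are centered, independent across clients, and of variance at most $\sigma^2$.

This spells out the original A4. We read its "client drift" as gradient dissimilarity, and we state the client-level smoothness that its descent proof uses.

**A5 (private tracking).** $R_t^2=\frac1{qE}\sum_{m,\,i<E}\mathbb E_t\|\phi_{m,i}-\bar\phi_m(\theta^t,C^t)\|^2$ is finite.

**A6 (bank replacement).** $v_t=\mathbb E_t[F(\theta^{t+1},C^{t+1})-F(\theta^{t+1},C^t)]_+$ is finite.

**A7 (bank contraction; Equations 16–18 of the original).** In the metric $d$, the population update $\mathcal B(\theta,\cdot)$ contracts by a factor $\kappa<1$, and its fixed point $C^\star(\theta)$ is $L_B$-Lipschitz. Moreover, $d(C^{t+1},\mathcal B(\theta^{t+1},C^t))\le e_t+L_P\chi_t$, where $\chi_t^2=\sum_m\omega_m\|\theta_{m,E}-\theta^{t+1}\|^2$.

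**Theorem 2 (Conditional encoder convergence).** *Under A4–A6, if $\eta\le1/(8LE)$, then*

$$\overline{\|G\|^2}\le\frac{4(F_0-F_{\inf})}{\eta ET}+\frac{4\Omega\eta L\sigma^2}{q}+24\eta^2L^2(E^2\zeta^2+E\sigma^2)+24\Omega L_\phi^2\overline{R^2}+\frac{4\overline v}{\eta E}.\tag{5}$$

*Under A7, put $d_t=d(C^t,C^\star(\theta^t))$ and $y_t=L_B\|\theta^{t+1}-\theta^t\|+e_t+L_P\chi_t$. Then*

$$\overline{d^2}\le\frac{d_0^2}{(1-\kappa)T}+\frac{\overline{y^2}}{(1-\kappa)^2}.\tag{6}$$

*If $\eta\asymp T^{-1/2}$, $E$ is bounded, $\overline{R^2}=o(1)$, and $\overline v=o(\eta)$, then $\overline{\|G\|^2}=O(T^{-1/2})+o(1)$. If also $\overline{e^2}\to0$, then $\overline{d^2}\to0$.*

*Proof.* Put $h=\eta E$, $N=\|G^t\|$, and $\beta_{m,i}=G_m(\theta_{m,i},\phi_{m,i})-G_m^t$. Define

$$B^2=\frac1E\sum_{m,\,i<E}\omega_m\mathbb E_t\|\beta_{m,i}\|^2,\qquad U^2=\max_{i\le E}\sum_m\omega_m\mathbb E_t\|\theta_{m,i}-\theta^t\|^2.$$

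Both are finite by induction on the local step. The triangle inequality in $L^2$ and orthogonality of the noises give

$$U\le h(N+\zeta+B+\sigma/\sqrt E),\qquad B\le LU+\sqrt\Omega L_\phi R_t.$$

Set $W=Lh(\zeta+\sigma/\sqrt E)+\sqrt\Omega L_\phi R_t$. Since $Lh\le\frac18$, we get $B\le(N+8W)/7$. Cauchy–Schwarz then gives $\frac54B^2\le\frac14N^2+2W^2$.

The server step is $-h$ times the sum of $G^t$, an averaged bias of $L^2$ norm at most $B$, and centered noise of variance at most $\Omega\sigma^2/(qE)$. By smoothness,

$$\begin{aligned}\frac{\mathbb E_tF(\theta^{t+1},C^t)-F(\theta^t,C^t)}h-\frac{\Omega\eta L\sigma^2}q&\le-N^2+NB+\tfrac18(N+B)^2\\&\le-\tfrac12N^2+\tfrac54B^2\le-\tfrac14N^2+2W^2.\end{aligned}$$

Replacing the bank raises the expected objective by at most $v_t$. Telescope, and bound $W^2$ by three times the sum of the squares of its three terms, to obtain Equation 5.

A7 gives $d_{t+1}\le\kappa d_t+y_t$. By convexity, $d_{t+1}^2\le\kappa d_t^2+y_t^2/(1-\kappa)$, and summing gives Equation 6.

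The stated rate follows from Equation 5. Finally, $\mathbb E_t[\|\theta^{t+1}-\theta^t\|^2+\chi_t^2]\le U^2$, and the bounds above give $\overline{U^2}=O(\eta^2)$ under the stated conditions. Thus $\overline{e^2}\to0$ implies $\overline{y^2}\to0$, and Equation 6 gives the last claim. □

Because $\Omega\le q$ and $24\eta^2L^2E\sigma^2\le3\eta L\sigma^2$, Equation 5 gives the original bound with constants depending only on $q$.

Under A4, some dependence on $q$ is unavoidable, as the iterate-bias example of Woodworth et al. (2020) and Glasgow et al. (2022) shows. Take identical, equally weighted clients with $E=2$ and noise $\pm\sigma$. Let the gradient be $L\theta$ for $\theta\ge0$ and $L\theta/2$ otherwise. As $q\to\infty$, a round becomes a deterministic contraction that sends the only stationary point, $0$, to $-\eta^2L\sigma/4$. Letting $T\to\infty$ at fixed $\eta$ then leaves a positive average squared gradient, whereas the original bound with constants uniform in $q$ would tend to zero.
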